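# Clique partitioning with submodular costs: the graphs with a min-max formula, and approximation thresholds for representable costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem [PCliqW] of Gijswijt, Jost and Queyranne asks for a partition of a graph into cliques of least total cost. We study its natural linear relaxation.

First, the relaxation is exact for every polymatroid cost if and only if the maximal cliques of the graph form no odd cycle. On these graphs the dual system is box-TDI and the problem is polynomial.

Second, consider any class of graphs closed under vertex replication, and costs representable by subspaces over $\mathbb Q$. Every ratio below the integrality gap requires exponentially many oracle calls, even for matroid rank functions. If the cost is given by a Boolean circuit, such a ratio is impossible in polynomial time unless NP = RP. When the class has polynomially many maximal cliques, the gap is therefore the exact threshold for approximating the optimum value.

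It follows that a class closed under replication is polynomially solvable for all polymatroid cost oracles if and only if it consists of line graphs of bipartite multigraphs. We also show that on unit interval graphs the best ratio for polymatroid cost oracles is exactly 2.

**Keywords:** Partition into cliques; Submodular functions; Box-total dual integrality; Integrality gap; Value oracles; Unit interval graphs.

## 1 Introduction

All graphs are finite. A ***clique*** of $G=(V,E)$ is a non-empty set of pairwise adjacent vertices, and $\mathcal C(G)$ is the set of cliques. For a cost $f:2^V\to\mathbb Q$, put

$$(1)\qquad \overline\chi(G,f):=\min\Big\{\sum_{C\in\mathcal Q}f(C)\ :\ \mathcal Q\text{ is a partition of }V\text{ into cliques}\Big\}.$$

**[PCliqW]**
INPUT: A graph $G$ and an oracle returning the values of $f$.
OUTPUT: A partition attaining (1).

A ***polymatroid*** cost is a non-decreasing submodular function with $f(\emptyset)=0$. The linear relaxation of (1) is

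$$(2)\qquad \overline\chi^*(G,f):=\min\Big\{\sum_{C\in\mathcal C(G)} y_Cf(C)\ :\ y\ge0,\ \sum_{C\ni v}y_C=1\text{ for all }v\in V\Big\}.$$

For a polymatroid cost, replacing "$=1$" by "$\ge1$" does not change this value. It therefore equals the maximum of $x(V)$ subject to $x\ge0$ and

$$(3)\qquad x(C)\le f(C)\quad\text{for all }C\in\mathcal C(G).$$

Gijswijt, Jost and Queyranne [11] observed that the min-max formula $\overline\chi=\overline\chi^*$ unifies several theorems. It holds when

- $G$ is perfect and $f\equiv1$ on non-empty sets;
- $G$ is a comparability graph or the complement of one, and $f$ is the rank function of a uniform matroid;
- $G$ is the line graph of a bipartite multigraph and $f$ is submodular [15].

They raised the question of how far this formula extends, and whether it accompanies polynomial solvability. They showed that it need not do so for the restricted family of value-polymatroidal costs. We answer both questions for the family of all polymatroid costs, and prove a quantitative version of the second answer.

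Theorem 3.1 characterizes the graphs on which the formula holds for every polymatroid cost. The only obstruction is a generalization of odd holes, which we call an odd ring.

Our main result, Theorem 4.1, turns every failure of the formula for a representable cost into a lower bound with the same ratio, valid for all algorithms. To ***replicate*** a vertex is to add a ***twin***, that is, a new vertex adjacent to it and to its neighbors. Interval, unit interval, chordal, circular arc and perfect graphs are closed under replication, as are line graphs of multigraphs. On each class with this closure property, no efficient algorithm for representable costs has a better worst-case ratio than (2).

Here is the closest earlier work. On interval graphs, [PCliqW] with polymatroid costs is NP-hard [2], and the rounding of Bosman and Olver [3] gives an $O(\log\log n)$-approximation. According to [11], Jost's thesis [15] contains examples of perfect graphs on which the formula fails. For $f\equiv 1$, box-total dual integrality of (3) with $x\ge0$ defines the box-perfect graphs [6].

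The principle that integrality gaps yield hardness is due, for constraint satisfaction under the Unique Games Conjecture, to Raghavendra [18]. Ene, Vondrák and Wu [10] related such gaps to the symmetry gap of Vondrák [22] for multiway partitioning. Hiding sets of low rank in a matroid is an idea found in [1]. Elmachtoub, Natura and Neuwohner [9] recently adapted symmetry gaps to matroid rank functions for submodular facility location. Our construction differs in that it starts from an arbitrary fractional partition, with no symmetry assumption, and loses nothing in the ratio. It realizes that partition integrally in a tensor product.

Section 2 introduces representable costs. Section 3 characterizes the graphs with a min-max formula. Section 4 proves the lower bound. Section 5 gives matching upper bounds and a dichotomy. Section 6 computes the threshold for unit interval graphs and for some line graphs.

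## 2 Representable set functions

A set function $f$ on $V$ is ***representable*** if there are subspaces $A_v$ ($v\in V$) of a finite-dimensional rational vector space such that

$$f(S)=\dim\sum_{v\in S}A_v\quad\text{for all }S\subseteq V.$$

Such a function is a polymatroid cost. Taking direct sums shows that a sum of representable functions is representable.

**Coverage functions.** If each $v$ is given a finite set $\Omega_v$, then $f(S)=|\bigcup_{v\in S}\Omega_v|$ is represented by coordinate subspaces. With rational data and up to scaling, this includes the max-batch costs, probabilistic costs and rooted-TSP costs on trees of [11].

**Uniform matroids.** The function $\min\{q,|S\cap A|\}$ is represented by vectors in general position. Sums of such functions give, up to scaling, all rational size-defined concave costs of [11].

The ***gap*** of a class of graphs $\mathcal G$ is

$$\gamma(\mathcal G):=\sup\big\{\overline\chi(G,f)/\overline\chi^*(G,f)\ :\ G\in\mathcal G,\ f\ne0\text{ representable}\big\}\in[1,\infty].$$

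**Proposition 2.1** *Let $(B_e)_{e\in E}$ be a finite family of subspaces of $\mathbb Q^s$. There are vectors $b_e\in B_e$ such that, for each $I\subseteq E$, the family $(b_e)_{e\in I}$ is linearly independent if and only if*

$$(4)\qquad |X|\le\dim\sum_{e\in X}B_e\quad\text{for all }X\subseteq I.$$

**Proof** Condition (4) is clearly necessary. If $I$ satisfies it, Rado's theorem on independent transversals [19] gives a choice of vectors that is independent on $I$. So some minor is a non-zero polynomial on $\prod_eB_e$. Choose a point at which none of these finitely many polynomials vanishes. □

We call the matroid of these vectors the ***generic matroid*** of $(B_e)$.

**Proposition 2.2** *Let $A_1,\dots,A_p$ be subspaces of one space and $U_1,\dots,U_p$ subspaces of another. Put $\Delta_i:=\dim(A_1+\dots+A_i)-\dim(A_1+\dots+A_{i-1})$. Then*

$$\dim\sum_i A_i\otimes U_i\ \ge\ \sum_i\Delta_i\dim U_i.$$

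**Proof** Choose $A_i'\subseteq A_i$ of dimension $\Delta_i$ so that the sum of the $A_i'$ is direct. Then the sum of the $A_i'\otimes U_i$ is direct as well. □

For a polymatroid cost $f$ and $x\in\mathbb R_+^V$, let $\hat f(x):=\int_0^\infty f(\{v:x_v>t\})\,dt$ be the Lovász extension. It is convex and positively homogeneous [19].

**Proposition 2.3** *If $f$ is a polymatroid cost and $G$ has polynomially many maximal cliques, an optimal solution of (2) can be found in polynomial time. It yields vectors $x^K\ge0$, one supported on each maximal clique $K$, such that*

$$\sum_Kx^K=\mathbf 1\qquad\text{and}\qquad\sum_K\hat f(x^K)\le\overline\chi^*(G,f).$$

**Proof** List the maximal cliques [20]. Separation for (3) is submodular minimization within each of them, so the ellipsoid method gives an optimal $y$ [12]. Attach each clique in its support to a maximal clique containing it. Let $x^K$ be the sum of $y_C\mathbf 1_C$ over the cliques attached to $K$. The inequality follows from convexity and homogeneity. □

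## 3 Graphs with a min-max formula

A ***cycle of length*** $k\ge2$ in a family of sets is a sequence $v_0,K_0,v_1,K_1,\dots,v_{k-1},K_{k-1}$ of distinct elements and distinct members of the family, with $v_i,v_{i+1}\in K_i$. Indices are taken modulo $k$.

An ***odd ring*** of a graph is a cyclic sequence of cliques $P_0,\dots,P_{k-1}$, with $k\ge3$ odd, such that

- for each $i$, the cliques $P_i$ and $P_{i+1}$ intersect and their union is not a clique;
- each vertex lies in at most two of the $P_i$.

The edges of an odd hole form an odd ring. Another example is $\{1,2,3\},\{2,4\},\{3,4,5\}$ in the unit interval graph on $\{1,\dots,5\}$ in which vertices differing by at most 2 are adjacent.

**Theorem 3.1** *For a graph $G$, the following are equivalent:*

- *i) system (3) is box-TDI for every submodular $f$;*
- *ii) system (3) with $x\ge0$ defines an integral polytope for every integer polymatroid cost $f$;*
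- *iii) $\overline\chi(G,f)=\overline\chi^*(G,f)$ for every polymatroid cost $f$;*
- *iv) $G$ has no odd ring;*
- *v) the family of maximal cliques of $G$ has no odd cycle.*

*If these conditions fail, then iii) fails for a representable $f$.*

Bipartite graphs, block graphs and line graphs of bipartite multigraphs all satisfy v). The proof rests on three lemmas. The first extends Theorem 7.1 of [11]. It combines the uncrossing method of [8] with the known total unimodularity of matrices without odd cycles [23].

**Lemma 3.2** *Let $K_1,\dots,K_m\subseteq V$ be a family with no odd cycle, and let $f_i$ be submodular on the subsets of $K_i$. Then the system*

$$x(S)\le f_i(S)\qquad(1\le i\le m,\ \emptyset\ne S\subseteq K_i)$$

*is box-TDI.*

**Proof** A system is box-TDI if every objective with a finite optimum has an optimal dual solution whose support indexes a totally unimodular set of rows [19, Theorem 5.35].

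The optimal dual solutions form a compact set. Choose one maximizing $\sum y_{i,S}|S|^2$. For each $i$, the sets $S$ with $y_{i,S}>0$ form a laminar family. Otherwise we could move a little weight from two intersecting incomparable sets to their union and intersection, preserving optimality and increasing the sum.

Take a square submatrix $B$ of the supporting rows. We may assume that its rows are distinct and non-zero. For each $i$, the rows with index $i$ describe a laminar family. Working from larger sets to smaller ones, subtract from each row the rows of its maximal proper subsets in that family. The resulting $0/1$ matrix $B'$ has the same determinant, and its rows with index $i$ describe disjoint subsets of $K_i$.

Consider a square submatrix of $B'$ with even row and column sums. Its ones correspond to distinct edges of the bipartite incidence graph of $K_1,\dots,K_m$, and these edges form a subgraph with even degrees. That subgraph decomposes into cycles, each with a number of edges divisible by 4. So the number of ones is divisible by 4. This is Camion's criterion [5] for total unimodularity of $B'$. Hence $\det B\in\{0,\pm1\}$. □

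**Lemma 3.3** *Let $P_0,\dots,P_{k-1}$ be an odd ring, let $D:=\sum_i|P_i|$, and let*

$$(5)\qquad f(S):=\sum_i\min\{|S\cap P_i|,\ |P_i|-1\}.$$

*Then $f$ is representable, $\overline\chi^*(G,f)=D-k/2$, and $\overline\chi(G,f)\ge D-(k-1)/2$.*

**Proof** The function $f$ is a sum of uniform matroid ranks. Let $a_v$ be the number of sets $P_i$ containing $v$, so that $f(S)=a(S)-|\{i:P_i\subseteq S\}|$. Give each $P_i$ weight $1/2$ and complete to a fractional partition using singletons. Its cost is at most $D-k/2$.

For the reverse inequality, pick $u_i\in P_i\cap P_{i+1}$. These $k$ vertices are distinct. Put $x_v:=a_v-1/2$ on them and $x_v:=a_v$ elsewhere. The sets $P_i$ contained in a clique $C$ are pairwise non-consecutive, so their pairs $\{u_{i-1},u_i\}$ are disjoint. Thus $x(C)\le f(C)$, while $x\ge0$ and $x(V)=D-k/2$. The last assertion follows because $\overline\chi(G,f)$ is an integer. □

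**Lemma 3.4** *If $G$ has no odd ring, then it has at most $|V|+|E|$ maximal cliques, and they form no odd cycle.*

**Proof** We first show:

(6) If maximal cliques $K,K',K''$ share a vertex, then one of $K\cap K'$ and $K\cap K''$ contains the other.

Let $a$ be a shared vertex, and suppose that $b\in(K\cap K')\setminus K''$ and $c\in(K\cap K'')\setminus K'$. By maximality, some $p\in K'$ is non-adjacent to $c$, and some $q\in K''$ is non-adjacent to $b$. Then $\{a,b,p\},\{b,c\},\{a,c,q\}$ is an odd ring. This proves (6).

Let $K$ be a maximal clique and $a\in K$. If other maximal cliques contain $a$, their intersections with $K$ form a chain. Choosing $w\in K$ outside the largest intersection gives an edge $aw$ lying in no other maximal clique. So each maximal clique has a vertex or an edge of its own, which gives the count.

Now suppose that $v_0,K_0,\dots,v_{k-1},K_{k-1}$ is a shortest odd cycle of maximal cliques. We construct an odd ring.

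If $K_i$ is the only maximal clique containing $v_i$ and $v_{i+1}$, put $P_i:=\{v_i,v_{i+1}\}$. Otherwise, among the other maximal cliques containing both, choose $K_i'$ with $|K_i\cap K_i'|$ largest. Pick $w_i\in K_i\setminus K_i'$ and put $P_i:=\{v_i,v_{i+1},w_i\}$. By (6) and the choice of $K_i'$:

(7) No maximal clique other than $K_i$ contains $w_i$ together with one of $v_i,v_{i+1}$.

We claim that $w_i\notin K_j$ for all $j\ne i$. Suppose this fails, say for $i=0$, and write $w:=w_0$. Let $s$ and $t$ be the smallest and largest indices $j\in\{1,\dots,k-1\}$ with $w\in K_j$. By (7), $2\le s\le t\le k-2$. By the choice of $w$, $s$ and $t$, the vertex $w$ differs from $v_0,\dots,v_s$ and from $v_{t+1},\dots,v_{k-1}$. So

$$\Gamma_1:\ w,K_0,v_1,K_1,\dots,v_s,K_s\qquad\text{and}\qquad\Gamma_2:\ w,K_t,v_{t+1},\dots,K_{k-1},v_0,K_0$$

are cycles, of lengths $s+1$ and $k-t+1$. Both lengths lie between $3$ and $k-1$, so both are even and at least 4. Thus $s$ is odd and $t$ is even, whence $s<t$. The two lengths sum to at most $k+1$, so each is at most $k-3$.

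The only clique common to $\Gamma_1$ and $\Gamma_2$ is $K_0$, so one of them avoids $K_0'$. If $\Gamma_1$ does, replace its segment $K_0,v_1$ by $K_0,v_0,K_0',v_1$. If $\Gamma_2$ does, replace its segment $v_0,K_0$ by $v_0,K_0',v_1,K_0$. Either way we obtain an odd cycle of length at most $k-2$. This contradiction proves the claim.

The $w_i$ are therefore distinct from each other and from all the $v_j$, so each vertex lies in at most two of the $P_i$. Since $K_i$ is the only maximal clique containing $P_i$, the union $P_i\cup P_{i+1}$ is not a clique. We have found an odd ring, a contradiction. □

**Proof of Theorem 3.1** Lemma 3.2 gives v) ⟹ i), and i) implies ii) and iii) by the standard properties of box-TDI systems. By Lemma 3.3, each of ii) and iii) implies iv), and the last assertion of the theorem holds. Lemma 3.4 gives iv) ⟹ v). □

**Corollary 3.5** *Graphs without odd rings can be recognized in polynomial time. On these graphs, [PCliqW] is polynomial for every submodular $f$.*

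**Proof** Enumerate the maximal cliques [20], rejecting if there are more than $|V|+|E|$. Then apply Yannakakis's test for odd cycles [23].

For any family without odd cycles that covers $V$, consider the cheapest partition of $V$ into subsets of its members. By Lemma 3.2 its cost is the value of a linear program, which the ellipsoid method computes.

Start with the family of maximal cliques. For each vertex $v$ in turn, delete $v$ from all members but one, choosing that member so that the value is unchanged. An optimal partition shows that such a choice exists, and deletions create no odd cycle. At the end the members are disjoint. Partition each one optimally by the algorithm for Dilworth truncation [19, Chapter 48]. □

## 4 From fractional partitions to lower bounds

A ***$\rho$-approximation*** is a possibly randomized algorithm that, with probability at least $2/3$, returns a number between $\overline\chi(G,f)$ and $\rho\,\overline\chi(G,f)$. An algorithm returning a partition gives such a number by evaluating its cost, so the lower bounds below apply to it too.

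**Theorem 4.1** *Let $\mathcal G$ be closed under replication and let $1\le\rho<\gamma(\mathcal G)$. Restrict [PCliqW] to graphs in $\mathcal G$ and to rank functions of matroids representable over $\mathbb Q$.*

- *i) Every $\rho$-approximation makes $2^{\Omega(n)}$ oracle calls in the worst case on $n$-vertex instances, for infinitely many $n$.*
- *ii) If the rank function is given by a Boolean circuit, there is no polynomial time $\rho$-approximation unless NP = RP.*

**Proof** Fix $G\in\mathcal G$ with vertex set $V$, and a cost $f$ represented by $(A_v)$, such that $\overline\chi(G,f)>\rho\,\overline\chi^*(G,f)$. Let $R:=f(V)\ge1$, and let $\mu$ be the number of maximal cliques of $G$.

Let an optimal solution of (2) give weights $y_1,\dots,y_m>0$ to cliques $C_1,\dots,C_m$. Put $J(v):=\{j:v\in C_j\}$, so that $\sum_{j\in J(v)}y_j=1$. Choose $0<\eta\le\min_jy_j$ small enough that, for all large integers $d$,

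$$(8)\qquad \rho\,\big(d\,\overline\chi^*(G,f)+(\eta d+1)mR\big)<d\,\overline\chi(G,f).$$

Put $\delta:=\eta/(m|V|)$. All quantities other than $d$ are constants so far.

Take a large $d$ and an integer $N$ with $\mu Rd\le N\le2\mu Rd$. Let $H\in\mathcal G$ be obtained by replacing each vertex $v$ by a set $E_v$ of $N$ twins.

Choose subspaces $L_1,\dots,L_m$ of $\mathbb Q^d$ as follows. The space $L_j$ is spanned by $d_j:=\lceil(y_j+\eta)d\rceil$ vectors of the form $(1,t,\dots,t^{d-1})$, where $t$ runs through $1,2,\dots$ and no value is used twice. Any $d$ of these vectors are independent, so

$$(9)\qquad\dim\sum_{j\in J}L_j=\min\Big\{d,\ \sum_{j\in J}d_j\Big\}\quad\text{for all }J\subseteq\{1,\dots,m\}.$$

A ***labeling*** $\lambda$ gives each $e\in E_v$ a label $\lambda(e)\in J(v)$. We define two kinds of matroids on $V(H)$:

- $M_0$ is the generic matroid of the spaces $B_e=A_v\otimes\mathbb Q^d$, for $e\in E_v$;
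- $M_\lambda$ is the generic matroid of the spaces $B_e=A_v\otimes L_{\lambda(e)}$, for $e\in E_v$.

Let $r_0$ and $r_\lambda$ be their rank functions. By (4), $r_\lambda\le r_0$.

**Lemma 4.2** *For every labeling $\lambda$, we have $\rho\,\overline\chi(H,r_\lambda)<d\,\overline\chi(G,f)\le\overline\chi(H,r_0)$.*

**Proof** The vertices with label $j$ are pairwise adjacent in $H$. In $M_\lambda$, their vectors lie in $(\sum_{v\in C_j}A_v)\otimes L_j$. Therefore

$$\overline\chi(H,r_\lambda)\le\sum_jd_jf(C_j)\le d\,\overline\chi^*(G,f)+(\eta d+1)mR,$$

and (8) gives the first inequality.

Now take an optimal partition for $(H,r_0)$. Merging parts that lie in a common maximal clique does not increase the cost, so we may assume that there are at most $\mu$ parts. Assign each $v\in V$ to a part containing at least $N/\mu\ge Rd$ elements of $E_v$. By (4), any $d\,f(\{v\})$ elements of $E_v$ are independent in $M_0$, so the vectors of that part span a space containing $A_v\otimes\mathbb Q^d$.

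The set $W$ of vertices assigned to a given part is empty or a clique of $G$, and that part has rank at least $d\,f(W)$. Summing over the parts gives the second inequality. □

It remains to show that $M_0$ and $M_\lambda$ are hard to distinguish. Let $E_{v,j}$ be the set of elements of $E_v$ with label $j$. Call $I\subseteq V(H)$ ***balanced*** for $\lambda$ if

$$(10)\qquad |I\cap E_{v,j}|\le y_j\,|I\cap E_v|+\delta d\quad\text{for all }v\in V,\ j\in J(v).$$

**Lemma 4.3** *If $I$ is independent in $M_0$ and balanced for $\lambda$, then $I$ is independent in $M_\lambda$.*

**Proof** We verify (4) for a set $X\subseteq I$. Let $T_v\subseteq J(v)$ be the set of labels occurring in $X\cap E_v$, and put

$$k_v:=|I\cap E_v|,\qquad q_v:=\sum_{j\in T_v}y_j,\qquad U_v:=\sum_{j\in T_v}L_j.$$

We must show that $|X|\le\Phi:=\dim\sum_vA_v\otimes U_v$.

By (9), $\dim U_v\ge q_vd$ for all $v$. Call $v$ ***partial*** if $0<q_v<1$. A partial vertex has $q_v\le1-\eta$, so (9) gives the stronger bound $\dim U_v\ge(q_v+\eta)d$.

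Number the vertices $1,\dots,|V|$ by non-increasing $q_v$, and put $\Delta_v:=f(\{1,\dots,v\})-f(\{1,\dots,v-1\})$. These are non-negative integers. By Proposition 2.2,

$$\Phi\ge\sum_v\Delta_v\dim U_v.$$

Independence of $I$ in $M_0$ gives

$$(11)\qquad k_1+\dots+k_v\le d(\Delta_1+\dots+\Delta_v)\quad\text{for all }v.$$

Since $q$ is non-increasing and non-negative, summation by parts yields $\sum_vq_vk_v\le d\sum_vq_v\Delta_v$.

Suppose first that some partial vertex has $\Delta_v\ge1$. Then

$$\Phi\ \ge\ d\sum_vq_v\Delta_v+\eta d\ \ge\ \sum_vq_vk_v+m|V|\,\delta d\ \ge\ \sum_v\sum_{j\in T_v}|I\cap E_{v,j}|\ \ge\ |X|,$$

where the third inequality is (10).

Otherwise, every vertex with $q_v>0$ has either $\Delta_v=0$ or $\dim U_v=d$. These vertices form an initial segment, so (11) gives

$$\Phi\ \ge\ d\sum_{v:\,q_v>0}\Delta_v\ \ge\ \sum_{v:\,q_v>0}k_v\ \ge\ |X|.\qquad\square$$

For $S\subseteq V(H)$, let $I(S)$ be the basis of $S$ in $M_0$ found by the greedy algorithm in a fixed order. It does not depend on $\lambda$. Lemma 4.3 and the inequality $r_\lambda\le r_0$ give:

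(12) If $I(S)$ is balanced for $\lambda$, then $r_\lambda(S)=r_0(S)$.

*Proof of i).* Label the elements independently, giving $e\in E_v$ the label $j\in J(v)$ with probability $y_j$. For a fixed $S$ we have $|I(S)\cap E_v|\le Rd$. By Hoeffding's inequality, $I(S)$ is unbalanced with probability at most

$$p:=m|V|\exp(-2\delta^2d/R).$$

Suppose that a $\rho$-approximation makes at most $Q$ calls on instances with graph $H$. Fix its random bits and run it on $r_0$. The sets it queries do not depend on $\lambda$. By (12), its run on $r_\lambda$ is identical with probability at least $1-Qp$.

By Lemma 4.2, its output is below $d\,\overline\chi(G,f)$ with probability at least $2/3$ on $r_\lambda$, and with probability at most $1/3$ on $r_0$. Hence $Qp\ge1/3$. Since $H$ has $\Theta(d)$ vertices, i) follows.

*Proof of ii).* We follow the method of Dobzinski and Vondrák [7], which uses two known results.

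- If a randomized polynomial algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP [21].
- For fixed $\beta>0$ and every $\ell$, there is an injective linear map $\mathrm{Enc}:\mathbb F_2^\ell\to\mathbb F_2^N$, computable in time polynomial in $\ell$, with the following property [13]. Given $z\in\{-1,1\}^N$, one can list in polynomial time all $u$ such that $\sum_iz_i(-1)^{\mathrm{Enc}(u)_i}\ge\beta N$.

Choose a positive integer $b$ with $2^{-b}R\le\delta/2$, and put $\beta:=\delta/(2^{b+2}\mu R)$. For each $v$, fix a map $\pi_v:\mathbb F_2^b\to J(v)$ taking each value $j$ at most $\lceil y_j2^b\rceil$ times.

Let $\psi$ be a formula with $s$ variables and at most one satisfying assignment, where $s$ is large. Take the code with $\ell=bs$, put $d:=\lfloor N/(\mu R)\rfloor$, and identify each $E_v$ with $\{1,\dots,N\}$.

For $a\in\mathbb F_2^s$ and $h\in\mathbb F_2^b$, write $h\otimes a:=(h_1a,\dots,h_ba)$. For each $a$, linearity gives words $w_1,\dots,w_N\in\mathbb F_2^b$ such that $h\cdot w_i=\mathrm{Enc}(h\otimes a)_i$ for all $h$. Let $\lambda_a$ give the element $i$ of $E_v$ the label $\pi_v(w_i)$.

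Let $I$ be independent in $M_0$ and unbalanced for $\lambda_a$, and write $I_v:=I\cap E_v$. We claim that for some $v$ and some $h\ne0$,

$$(13)\qquad\Big|\sum_{i\in I_v}(-1)^{h\cdot w_i}\Big|\ge\beta N.$$

Otherwise, by Fourier inversion, each word of $\mathbb F_2^b$ occurs at most $2^{-b}|I_v|+\beta N$ times among the $w_i$ with $i\in I_v$. Then

$$|I\cap E_{v,j}|\le y_j|I_v|+2^{-b}Rd+2^b\beta N\le y_j|I_v|+\delta d$$

for all $v$ and $j$, a contradiction.

Let $z^v$ equal $1$ on $I_v$ and $-1$ elsewhere. The indicator of $I_v$ is $(\mathbf 1+z^v)/2$. So (13) puts $h\otimes a$ on the list of one of the four vectors $\pm\mathbf 1,\pm z^v$, and $a$ is one of its $b$ blocks.

Now consider the following procedure on input $S\subseteq V(H)$.

1. Compute $I=I(S)$, and the lists for $\pm\mathbf 1$ and for all $\pm z^v$.
2. Test whether any block of any listed word satisfies $\psi$.
3. If a satisfying assignment $a$ is found, return $r_{\lambda_a}(S)$. Otherwise return $r_0(S)$.

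This takes polynomial time. Indeed, each matroid involves only a constant number of distinct spaces $B_e$, so (4) reduces to a constant number of Gaussian eliminations. We can therefore construct a circuit for the procedure from $\psi$ in polynomial time.

If $\psi$ is unsatisfiable, the circuit computes $r_0$. If $a$ is its unique satisfying assignment, the circuit computes $r_{\lambda_a}$: whenever $a$ is not found, $I(S)$ is balanced and (12) applies. By Lemma 4.2, a $\rho$-approximation distinguishes the two cases. This proves ii), and with it Theorem 4.1. □

## 5 Approximation thresholds and a dichotomy

**Theorem 5.1** *Let $\mathcal G$ be a class of graphs with polynomially many maximal cliques and finite gap $\gamma=\gamma(\mathcal G)$. Fix $\varepsilon>0$. For $G\in\mathcal G$ and representable $f$ given by an oracle:*

- *i) a number between $\overline\chi(G,f)$ and $\gamma\,\overline\chi(G,f)$ is given by $\gamma\,\overline\chi^*(G,f)$, where $\overline\chi^*$ is computable in polynomial time;*
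- *ii) a partition of cost at most $(\gamma+\varepsilon)\overline\chi^*(G,f)$ can be found with probability at least $2/3$ using polynomially many oracle calls, if other computation is unrestricted;*
- *iii) if the number of maximal cliques is bounded on $\mathcal G$, such a partition can be found in deterministic polynomial time.*

If $\mathcal G$ is also closed under replication, Theorem 4.1 shows that $\gamma$ cannot be lowered in any of these tasks.

**Proof** i) follows from Proposition 2.3 and the definition of $\gamma$.

ii) Compute an optimal solution $y$ of (2). For a representable $g$ on $V$, let $a(g)$ be the vector indexed by the partitions $\mathcal Q$ into cliques, with entries

$$a(g)_{\mathcal Q}:=\sum_{C\in\mathcal Q}g(C)-\gamma\sum_Cy_Cg(C).$$

Each $a(g)$ has a non-positive entry. Hence the convex hull of these vectors misses the open positive orthant: a combination inside the orthant could be chosen with rational coefficients, and a multiple of it would again be some $a(g)$.

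Separation gives a probability distribution on partitions, depending only on $G$ and $y$, whose expected $g$-cost is at most $\gamma\sum_Cy_Cg(C)$ for every representable $g$. Sample $O(1+\gamma/\varepsilon)$ partitions and keep the cheapest. Markov's inequality gives the claim.

iii) Let $G$ have at most $\mu$ maximal cliques, and fix a small rational $\theta>0$. Round the entries of the vectors $x^K$ of Proposition 2.3 down to multiples of $\theta$. Put two vertices in the same group if they have the same rounded entries and lie in the same maximal cliques. The number of groups is bounded. Try every assignment of the groups to maximal cliques containing them, and keep the cheapest resulting partition.

To bound its cost, choose a representative of each group. Let $g(S)$ be the $f$-cost of the union of the groups whose representatives lie in $S$. This function is representable. A partition for $(G,g)$ induces an assignment of groups of no greater cost, so the algorithm pays at most $\overline\chi(G,g)\le\gamma\,\overline\chi^*(G,g)$.

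The non-empty level sets of the rounded vectors are cliques and unions of groups, so $f$ and $g$ agree on them. With weight $\theta$ per level, they cover each vertex at least $1-\mu\theta$ times, at total cost at most $\overline\chi^*(G,f)$. Thus $\overline\chi^*(G,g)\le\overline\chi^*(G,f)/(1-\mu\theta)$. Taking $\theta$ small enough finishes the proof. □

For exact optimization, the restriction to representable costs disappears.

**Theorem 5.2** *Let $\mathcal G$ be closed under replication.*

- *i) If every graph in $\mathcal G$ is the line graph of a bipartite multigraph, then for all submodular costs the min-max formula holds and [PCliqW] is polynomial.*
- *ii) Otherwise, $\gamma(\mathcal G)>1$, so the lower bounds of Theorem 4.1 hold for some $\rho>1$. Moreover, [PCliqW] is NP-hard on $\mathcal G$ when $f$ is an explicitly given sum of uniform matroid ranks.*

**Proof** Part i) is known [11, 15], and also follows from section 3.

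For ii), we first show that some graph in $\mathcal G$ has an odd ring. Suppose not, and let $G\in\mathcal G$. No vertex of $G$ lies in three maximal cliques, since replicating it twice would create a cycle of maximal cliques of length 3. Form a multigraph whose nodes are the maximal cliques. Each vertex of $G$ becomes an edge joining its two maximal cliques, or joining its only one to a new leaf. This multigraph has line graph $G$, and it is bipartite by Theorem 3.1. We are then in case i).

So let $P_0,\dots,P_{k-1}$ be an odd ring in some $G\in\mathcal G$. Lemma 3.3 gives $\gamma(\mathcal G)>1$.

For NP-hardness, we reduce from computing the stability number $\alpha$. Given a graph, let $\Gamma$ be obtained by replacing each edge by a path with $k$ edges. This raises $\alpha$ by exactly $(k-1)/2$ per edge [17]. There is a map $c:V(\Gamma)\to\mathbb Z_k$ under which adjacent nodes differ by $\pm1$: send the original nodes to 0 and number each path cyclically.

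We build a set $B_p$ for each node $p$ of $\Gamma$ by replicating vertices of $G$. It contains a new twin of each vertex of $P_{c(p)}$. In addition, for each edge $pq$, one new twin of a vertex of $P_{c(p)}\cap P_{c(q)}$ is placed in both $B_p$ and $B_q$. Define $f$ by (5), using the sets $B_p$.

The cost of a partition is $\sum_p|B_p|$ minus the number of sets $B_p$ contained in a part. Each $B_p$ is a clique. For adjacent $p,q$, the sets $B_p$ and $B_q$ intersect and their union is not a clique. For non-adjacent $p,q$, they are disjoint. The optimum is therefore $\sum_p|B_p|-\alpha(\Gamma)$. □

## 6 Partition into cliques in unit interval graphs and line graphs

By Theorem 4.1, a lower bound requires only an example with a large gap. For the two families below, this gives the exact threshold for arbitrary polymatroid costs.

**Theorem 6.1** *On unit interval graphs with polymatroid costs, a partition of cost at most $2\,\overline\chi(G,f)$ can be found in polynomial time. The lower bounds of Theorem 4.1 hold on this class for every $\rho<2$.*

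**Proof** Represent $G$ by closed intervals of length 1, and group the intervals according to the smallest integer they contain. Each group is a clique. The left endpoints of the intervals in any clique differ by at most 1, so a clique meets at most two groups. By monotonicity and subadditivity, the groups cost at most twice the optimum.

It remains to show that the gap of this class is at least 2. We use a random set of the kind studied in [14], and include a proof of its existence. The argument that follows is inspired by the interior point problem of [4].

**Lemma 6.2** *For integers $1\le r\le M$ and $\varepsilon>0$, there are an integer $T$ and a random set $Z=\{z_1<\dots<z_M\}\subseteq\{1,\dots,T\}$, with rational probabilities, such that the following holds. For any $r$-subsets $P,P'$ of $\{1,\dots,M\}$, the laws of $Z_P:=\{z_i:i\in P\}$ and $Z_{P'}$ are within total variation distance $\varepsilon$.*

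**Proof** Let $\Pi$ be the set of pairs $(P,P')$, and consider a zero-sum game. The first player picks $Z$. The second picks, for each pair in $\Pi$, a $0/1$-valued function $g_{P,P'}$ on the $r$-subsets of $\{1,\dots,T\}$. The first player pays $\sum_\Pi\big(g_{P,P'}(Z_P)-g_{P,P'}(Z_{P'})\big)$.

A mixed strategy of the second player averages to functions with values in $[0,1]$. Color each $r$-subset by these $|\Pi|$ values, rounded down to multiples of $\varepsilon/|\Pi|$. The number of colors does not depend on $T$. For $T$ large, Ramsey's theorem gives a monochromatic $M$-set $Z$, which pays at most $\varepsilon$.

By the minimax theorem, the first player has a rational mixed strategy paying at most $\varepsilon$ against all choices. For that strategy, the sum of the total variation distances is at most $\varepsilon$. □

Fix $k\ge1$ and apply the lemma with $r=k+1$ and $M=2k+3$. Let $Y:=\{z_2,z_4,\dots,z_{2k+2}\}$. For each $k$-subset $X$ of $\{1,\dots,T\}$, create two vertices of ***type*** $X$, with intervals

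$$[\max X-T,\ \max X]\qquad\text{and}\qquad[\min X,\ \min X+T].$$

All intervals have the same length, and both intervals of type $X$ contain $X$. Let $f(S)$ be the probability that $S$ has a vertex whose type is contained in $Y$. Up to scaling, $f$ is a coverage function.

For $t\in\{1,\dots,T\}$, the vertices whose type contains $t$ form a clique of cost at most $\Pr[t\in Y]$. Giving each of these cliques weight $1/k$ yields a fractional partition. So $\overline\chi^*\le(k+1)/k$.

Now take any partition into cliques, and choose a common point of the intervals in each part. Let $t(X)$ be the point of the part containing the first vertex of type $X$. The cost of the partition is the expected number of parts that contain a vertex whose type is a subset of $Y$. This number is always at least 1.

Suppose it equals 1, and let $t$ be the point of that part. Then $\min X\le t\le\max X$ for every $k$-subset $X$ of $Y$. Hence $z_{2i-1}<t\le z_{2i+1}$ for some $i\in\{1,\dots,k+1\}$. Moreover $t=t(X_i)$, where $X_i:=Y\setminus\{z_{2i}\}$. For each $i$,

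$$\Pr[z_{2i-1}<t(X_i)\le z_{2i+1}]=\Pr[t(X_i)>z_{2i-1}]-\Pr[t(X_i)>z_{2i+1}]\le\varepsilon.$$

To see the last inequality, consider the following property of a $(k+1)$-set $U$: its $i$-th smallest element $u$ satisfies $t(U\setminus\{u\})>u$. The two terms are the probabilities of this property for $X_i\cup\{z_{2i-1}\}$ and for $X_i\cup\{z_{2i+1}\}$, so Lemma 6.2 applies.

Thus $\overline\chi\ge2-(k+1)\varepsilon$. Taking $\varepsilon=1/k^2$ and letting $k$ grow proves Theorem 6.1. □

The second example measures how the bipartite min-max formula deteriorates when the underlying graph is not bipartite.

**Theorem 6.3** *Fix a triangle-free vertex-transitive graph $F$ with at least one edge, and put $a:=\alpha(F)/|V(F)|$. Let $\mathcal G$ consist of the line graphs of the multigraphs obtained from $F$ by adding parallel edges. On $\mathcal G$ with polymatroid costs, a partition of cost at most $(2-2a)\,\overline\chi^*$ can be found in polynomial time. The lower bounds of Theorem 4.1 hold for every $1\le\rho<2-2a$.*

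For example, the threshold on replications of an odd hole of length $k$ is $1+1/k$.

**Proof** Every clique is contained in the set of edges at some node of $F$. For $f\equiv1$ on non-empty sets, $\overline\chi$ is the vertex cover number $(1-a)|V(F)|$, while $\overline\chi^*\le|V(F)|/2$. So $\gamma(\mathcal G)\ge2-2a$.

For the algorithm, Proposition 2.3 gives vectors $x^u$, indexed by the nodes of $F$, with $x^u_e+x^v_e=1$ for each edge $e=uv$. Choose $\theta$ uniformly in $(1/2,1)$. Independently, choose a uniformly random maximum stable set $I$ of $F$; by transitivity, it contains each node with probability $a$. Put

$$B_u:=\{e:x_e^u>\theta\}\ \text{ if }u\in I,\qquad B_u:=\{e:x^u_e\ge1-\theta\}\ \text{ if }u\notin I.$$

Each edge $e=uv$ has an end outside $I$, say $v$. If $e\notin B_v$, then $x^u_e>\theta$, so $e\in B_u$. Thus the sets $B_u$ cover all edges. Since $F$ is regular, $a\le1/2$, and

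$$\mathbb E f(B_u)=2(1-a)\int_0^{1/2}f(\{x^u>t\})\,dt+2a\int_{1/2}^1f(\{x^u>t\})\,dt\le(2-2a)\hat f(x^u).$$

There are polynomially many outcomes. Take the cheapest and remove repeated edges. □

## 7 Conclusion and extension

Odd rings are the only obstruction to the min-max formula holding for all polymatroid costs. On classes closed under replication, that formula is equivalent to polynomial solvability in the oracle model. For representable costs, and classes that also have polynomially many maximal cliques, the extent to which the formula fails is exactly the approximation threshold.

Three questions are not settled here.

- **Arbitrary polymatroid costs.** On the classes just described, the threshold lies between $\gamma(\mathcal G)$ and the integrality gap over all polymatroids. These coincide for the classes of section 6, but we do not know whether they always do. Our construction uses tensor products, which need not exist for non-representable matroids [16].
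- **Matrix input.** Theorem 4.1 ii) assumes that the matroid is given by a circuit. We do not know whether the same ratio is hard when a representing matrix is given.
- **Efficient rounding.** With an unbounded number of maximal cliques, the rounding in Theorem 5.1 ii) is efficient only in its number of oracle calls.

## References

[1] M.-F. Balcan, N. Harvey: Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.* 47 (2018).

[2] L. Becchetti, P. Korteweg, A. Marchetti-Spaccamela, M. Skutella, L. Stougie, A. Vitaletti: Latency constrained aggregation in sensor networks. *ESA* (2006).

[3] T. Bosman, N. Olver: Improved approximation algorithms for inventory problems. *IPCO* (2020); arXiv:1912.00101.

[4] M. Bun, K. Nissim, U. Stemmer, S. Vadhan: Differentially private release and learning of threshold functions. *FOCS* (2015).

[5] P. Camion: Characterization of totally unimodular matrices. *Proc. Amer. Math. Soc.* 16 (1965).

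[6] G. Ding, W. Zang, Q. Zhao: On box-perfect graphs. *J. Combin. Theory Ser. B* 128 (2018); arXiv:1608.04572.

[7] S. Dobzinski, J. Vondrák: From query complexity to computational complexity. *STOC* (2012).

[8] J. Edmonds, R. Giles: A min-max relation for submodular functions on graphs. *Ann. Discrete Math.* 1 (1977) 185–204.

[9] A. N. Elmachtoub, B. Natura, M. Neuwohner: Settling the approximability of submodular facility location. arXiv:2610.18828 (2026).

[10] A. Ene, J. Vondrák, Y. Wu: Local distribution and the symmetry gap: approximability of multiway partitioning problems. *SODA* (2013).

[11] D. Gijswijt, V. Jost, M. Queyranne: Clique partitioning of interval graphs with submodular costs on the cliques. *RAIRO Oper. Res.* 41 (2007) 275–287.

[12] M. Grötschel, L. Lovász, A. Schrijver: *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[13] V. Guruswami, M. Sudan: List decoding algorithms for certain concatenated codes. *STOC* (2000).

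[14] S. K. Jakobsen, T. B. Sørensen, V. Conitzer: Timeability of extensive-form games. *ITCS* (2016).

[15] V. Jost: *Ordonnancement chromatique: Polyèdres, Complexité et Classification.* Ph.D. thesis, Grenoble, 2006. (Cited through [11].)

[16] M. Las Vergnas: On products of matroids. *Discrete Math.* 36 (1981).

[17] S. Poljak: A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15 (1974).

[18] P. Raghavendra: Optimal algorithms and inapproximability results for every CSP? *STOC* (2008).

[19] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[20] S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa: A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6 (1977).

[21] L. Valiant, V. Vazirani: NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47 (1986).

[22] J. Vondrák: Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42 (2013).

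[23] M. Yannakakis: On a class of totally unimodular matrices. *Math. Oper. Res.* 10 (1985).
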